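\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\C}{\mathbb{C}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\W}{\mathcal{W}}
\newcommand{\eps}{\epsilon}
\newcommand{\us}{\underline{\sigma}}
\DeclareMathOperator{\Range}{Range}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\ord}{ord}

\title{Dimension Bounds for Adaptively Projected Exponential Fitting}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Projected nonlinear least squares fits a model using only inner products of the
data with a few adaptively chosen vectors. For exponential fitting these have been
columns of a Vandermonde matrix, and Hokanson asked whether better subspaces exist.
We answer this question up to absolute constants, in the limit of small Gaussian noise
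of size $\eps$ and for sufficiently long records. Consider a sum of $p$ exponentials
whose frequencies satisfy a condition that holds almost everywhere. We prove that
reproducing the full least squares estimate to within $\eps^\kappa$ takes at least
$\frac{p}{27}\ln(\kappa/2)$ inner products, whichever vectors are used.
Vandermonde columns need at most $p(2.08\ln\kappa+2)$.
The factor $p$ does not come from adding up the costs of $p$ one-term fits.
For $p$ separate signals with one exponential each, we construct subspaces that mix
the signals and need only $O((p/\ln p)\ln\kappa)$ inner products as $\kappa\to\infty$,
and we prove that this order is optimal.
\end{abstract}

\section{Introduction}
When a record is long, a fitting algorithm should touch the data as seldom as possible.
The projected nonlinear least squares method of Hokanson~\cite{Hok17} replaces
\begin{equation}\label{eq:nls}
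 \min_{\theta}\|f(\theta)-y\|^2
 \qquad\text{by}\qquad
 \min_{\theta}\|P_{\W_\ell}[f(\theta)-y]\|^2,\quad \ell=1,2,\ldots,
\end{equation}
where $P_{\W_\ell}$ is the orthogonal projector onto a subspace that is updated as the
optimization proceeds. Each new direction costs one inner product with $y$.
The model treated in~\cite{Hok17} is the \emph{sum model}
\begin{equation}\label{eq:sum}
 f(\theta)=V(\omega)a\in\C^n,\qquad [V(\omega)]_{l,k}=e^{l\omega_k},\quad 0\le l<n,
 \qquad \theta=[\omega,a]\in\C^{2p},
\end{equation}
and the subspaces are spanned by Vandermonde columns $V(\mu)$. That paper closes by asking
whether other subspaces would do better, for instance ones containing derivative columns
$V'(\mu)$. Here we bound the possible gain over \emph{all} subspaces.
For comparison we also treat the \emph{separate model}
\begin{equation}\label{eq:sep}
 f(\theta)=\big(a_1V(\omega_1),\ldots,a_pV(\omega_p)\big)\in\C^{pn},
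\end{equation}
in which each exponential is recorded in its own signal.

As in the statistical analysis of~\cite{Hok17}, we take $y=f(\widehat\theta)+g$, where
$g$ is $\eps$ times a standard complex Gaussian vector. We let $\eps\to0$ with everything
else fixed. All $\widehat a_k$ are nonzero, and in the sum model the $e^{\widehat\omega_k}$
are distinct. The \emph{full estimate} $\widetilde\theta$ is the local minimizer of the
unprojected problem near $\widehat\theta$. An \emph{algorithm with $m$ inner products}
observes $w_1^*y,\ldots,w_m^*y$ exactly and returns an estimate $\theta'$.
Each $w_t$, and the output, may be any measurable function of the earlier observations,
$\eps$, $\widehat\theta$, and an independent random seed. This includes every sequence of
projected problems in which each subspace is chosen from the earlier projected data and
$\dim\sum_\ell\W_\ell\le m$. Revealing $\widehat\theta$ only strengthens a lower bound;
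our algorithms use it merely as a starting guess. We say that an algorithm
\emph{reaches order $\kappa$} if
\[
 \Pr\big(\|\theta'-\widetilde\theta\|\le\eps^\kappa\big)\to1,
\]
and that it \emph{fails at order $\kappa$} if this probability tends to zero.

The lower bound for the sum model needs the exponentials to interact.
Call $\omega$ \emph{coupled} if, for each set $S$ of $\lfloor p/2\rfloor$ indices, the
submatrix of $V'(\omega)^*P^\perp_{\Range V(\omega)}V'(\omega)$ with columns in $S$ and
rows outside $S$ has full column rank. The condition is empty for $p=1$.
It holds for almost every $\omega$ in each of $\C^p$, $\R^p$, and $(i\R)^p$
(Lemma~\ref{lem:generic}).

\begin{theorem}[Sum model]\label{thm:sum}
Let $\kappa\ge2$ and $n\ge3p\kappa$.
\begin{enumerate}
\item[(i)] An algorithm using at most $p(2.08\ln\kappa+2)$ Vandermonde columns reaches
order $\kappa$.
\item[(ii)] If $\widehat\omega$ is coupled, every algorithm with
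$m<\frac{p}{27}\ln(\kappa/2)$ inner products fails at order $\kappa$.
\end{enumerate}
\end{theorem}

Part (i) is a routine benchmark, and the new statement is part (ii).
One might expect to prove it by charging each exponential a multiple of $\ln\kappa$
inner products. Our second result shows that this reasoning is false when the
exponentials do not interact. Write $H_p=\sum_{k=1}^p1/k$.

\begin{theorem}[Separate model]\label{thm:sep}
Let $\kappa\ge2$ and $n\ge16p^2\kappa$.
\begin{enumerate}
\item[(i)] An algorithm with at most $11\,(p/H_p)\ln\kappa+Cp^2$ inner products reaches
order $\kappa$, where $C$ is an absolute constant.
\item[(ii)] Every algorithm with $m<\dfrac{p\ln\kappa}{13(1+\ln p)}-2p$ fails at order $\kappa$.
\item[(iii)] Every algorithm in which each inner product involves only one signal and
$m<\frac{p}{27}\ln(\kappa/2)$ fails at order $\kappa$.
\end{enumerate}
\end{theorem}

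Thus, for large $\kappa$, Vandermonde subspaces are optimal up to a constant for a coupled
sum, whereas for separate signals they lose a factor of order $\ln p$.
Section~\ref{sec:opt} sets up both models and proves the benchmark.
Section~\ref{sec:prob} develops a counting lemma shared by the lower bounds.
Sections~\ref{sec:sum} and~\ref{sec:sep} complete the proofs of the two theorems.

Limits on the order of an iteration have a long history.
Brent, Winograd, and Wolfe~\cite{BWW73} and Kung and Traub~\cite{KT76} bound the order of
scalar root-finding from values and derivatives. On the algorithmic side,
Tamir~\cite{Tam76} showed that interpolatory line searches using function values have
orders tending to the golden ratio, and Kressner, Lu, and Vandereycken~\cite{KLV18} obtained
order $1+\sqrt2$ for a subspace method with Hermite interpolation.
Hokanson and Magruder~\cite{HM20} apply projected nonlinear least squares with a growing
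set of interpolation points to model reduction. Theorem~\ref{thm:sum}(i) combines their
strategy with the recurrence behind Tamir's result.
All these works concern point evaluations. Each evaluation can be attributed to the
nearest frequency, but a general inner product may serve every frequency at once.
A similar difficulty arises in adaptive sparse recovery, where the $\log\log n$ lower bound of
Price and Woodruff~\cite{PW13} matches the upper bound for bounded sparsity.
We know of no earlier lower bound for~\eqref{eq:nls} that allows arbitrary inner products
and grows like the product of $p$ and $\ln\kappa$.
We borrow two further ideas. Conditioning a Gaussian on adaptive linear information is
standard in information-based complexity~\cite{TWW88}. Layering signals at different
magnitudes and decoding them in succession comes from superposition coding~\cite{Cov72}.

\section{An optimization framework}\label{sec:opt}
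This section describes how the full estimate depends on the data and then bounds the error
of a projected estimate. We write $X\lesssim Y$ if $X\le CY$ for small $\eps$, with $C$
independent of $\eps$. When analyzing an algorithm we assume $\|g\|\lesssim\eps$.
Since $\|g\|/\eps$ is bounded in probability, an error $O(\eps^{\kappa'})$ with
$\kappa'>\kappa$ then implies that order $\kappa$ is reached.

\subsection{Variable projection}
Introduce the \emph{nodes} $z_k=e^{\overline\omega_k}$ and identify $h\in\C^n$ with the
polynomial $h(z)=\sum_lh_lz^l$. Let $E_i=E_i(z)$ be the matrix with $p$ rows whose $k$th row
sends $h$ to $h^{(i)}(z_k)$. In the separate model the $k$th row acts on the $k$th signal.
In both models $f(\theta)=E_0^*a$, and the Jacobian has range
$\mathcal J(\theta)=\Range[E_0^*,E_1^*]$. Following Golub and Pereyra~\cite{GP73},
we eliminate the amplitudes by setting
\[
 \Pi=E_0^*(E_0E_0^*)^{-1}E_0,\qquad U=E_1(I-\Pi),\qquad G=UU^*.
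\]
The stationarity condition becomes $U(z)y=0$, and $G$ is positive definite.
In the sum model, $G$ is a diagonal rescaling of the matrix in the definition of coupling.

Let $\partial_v$ denote the real directional derivative in $z$ along $v\in\C^p$.
Differentiating $UE_0^*=0$ gives
\begin{equation}\label{eq:dU}
 (\partial_vU)E_0^*=-G\diag(\overline v).
\end{equation}
At $g=0$, the derivative of $z\mapsto U(z)y$ at the true nodes is therefore the invertible
map $v\mapsto-G\diag(\widehat a)\overline v$. By the implicit function theorem, the nodes
$z=z(g)$ of the full estimate are smooth near $g=0$, with differential
\begin{equation}\label{eq:dz}
 dz(h)=T\,Uh .
\end{equation}
Here $T$ is real-linear, and $T$ and $T^{-1}$ are uniformly bounded.
In the separate model $T$ acts on each coordinate separately.

\subsection{Vandermonde subspaces}
\begin{lemma}\label{lem:proj}
Suppose $\|(I-P_\W)P_{\mathcal J(\widetilde\theta)}\|\le\delta$, where $\delta\to0$ with
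$\eps$. Then the projected problem has a unique minimizer $\theta_\W$ in a fixed small
ball about $\widehat\theta$, and $\|\theta_\W-\widetilde\theta\|\lesssim\eps\delta$.
\end{lemma}
\begin{proof}
On a small ball the projected Jacobian is uniformly injective and the residual is small.
Hence the projected objective is uniformly strongly convex there.
Let $J$ and $r$ be the Jacobian and residual at $\widetilde\theta$.
Since $J^*r=0$ and $\|r\|\le\|g\|$, the projected gradient is
$2J^*P_\W r=-2J^*(I-P_\W)r=O(\eps\delta)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:sum}(i)]
Let $F_1=F_2=1,F_3=2,\ldots$ be the Fibonacci numbers. In round $\ell$ we append $p$
Vandermonde columns whose nodes satisfy $|\zeta_{k,\ell}-z_k|\lesssim\eps^{F_\ell}$.
Rounds one and two take these nodes from $\widehat\theta$, and later rounds take them from
the latest projected estimate. We perturb them by $O(\eps^{F_\ell})$ to keep them distinct.

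After $\ell\ge2$ rounds, a unit vector $h\perp\W$ is a polynomial with bounded coefficients
times $\prod_{k}\prod_{i\le\ell}(z-\zeta_{k,i})$. Hence
\[
 |h(z_k)|+|h'(z_k)|\lesssim\eps^{F_1+\cdots+F_{\ell-1}}=\eps^{F_{\ell+1}-1}.
\]
By Lemma~\ref{lem:proj} the projected estimate has error $O(\eps^{F_{\ell+1}})$, as the next
round requires. Let $\varphi=(1+\sqrt5)/2$ and $\ell=\lfloor\log_\varphi\kappa\rfloor+2$.
Then $F_{\ell+1}\ge\varphi^{\ell-1}>\kappa$, and $1/\ln\varphi<2.08$.
\end{proof}

\section{A probabilistic perspective}\label{sec:prob}
Fix an algorithm that does not fail at order $\kappa$ and has $m$ smaller than the
dimension of the data. In Section~\ref{sec:typical} we select outcomes on which it succeeds
and on which no accidental cancellation occurs. In Section~\ref{sec:count} we count how
many combinations of derivatives of $y$ at the nodes it has determined.

\subsection{Typical outcomes}\label{sec:typical}
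We may take the $w_t$ to be orthonormal. Let $\mathcal F_t$ be generated by the seed and the
first $t$ observations, and let $P_t$ project onto $\{w_1,\ldots,w_t\}^\perp$.
Both $P_t$ and $P_{t+1}$ are $\mathcal F_t$-measurable. Given $\mathcal F_t$, the vector
$(I-P_t)g$ is known, and $P_tg$ is $\eps$ times a standard Gaussian vector in $\Range P_t$.
This follows by induction from the independence of orthogonal Gaussian coordinates.
We measure the remaining uncertainty in the $k$th node by
\[
 r_k(t)=\eps\,\|dz_k\circ P_t\|,
\]
where the differential is taken at $g$. This is nonincreasing in $t$.
Write $X\lesssim_PY$ if, for each $\gamma>0$, some $C$ gives $\Pr(X>CY)\le\gamma$ for all
small $\eps$.

\begin{lemma}\label{lem:grad}
Let $\Phi$ be an $\mathcal F_t$-measurable smooth map from a fixed neighborhood of $0$ to a
fixed finite-dimensional space. Suppose its derivatives of each positive order have
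deterministic bounds independent of $\eps$. Then, for every integer $D\ge1$,
\begin{equation}\label{eq:grad}
 \eps\,\|d\Phi(g)\circ P_t\|\lesssim_P\|\Phi(g)\|+\eps^D.
\end{equation}
\end{lemma}
\begin{proof}
The term $\eps^D$ lets us replace $\Phi$ by its Taylor polynomial of degree $D$.
Given $\mathcal F_t$, this is a polynomial $Q$ in the real coordinates of the Gaussian vector
$\xi=P_tg/\eps$, and the left side is $\|dQ(\xi)\|$. If $Q\ne0$, normalize its coefficients
to have norm one. Then $\|dQ(\xi)\|\lesssim_P1$. Moreover,
$\Pr(\|Q(\xi)\|\le\eta)\to0$ as $\eta\to0$, uniformly in $Q$. Otherwise a limit of normalized
polynomials would vanish on a set of positive measure.
\end{proof}

We also probe the unobserved directions along a random line. For $t<m$, let $h_t$ be
$\eps P_t$ times a fresh standard Gaussian vector. Conditioning on $g$ and the seed gives
\begin{equation}\label{eq:speed}
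 \|g\|+\|h_t\|\lesssim_P\eps,\qquad r_k(t)\lesssim_P|dz_k(h_t)|.
\end{equation}
For a vector $x$ of $p$ nonnegative integers, let $\eps^{-x}$ denote the scaling that
multiplies every row belonging to node $k$ by $\eps^{-x_k}$. For real $s$, define
\[
 H(s)=\eps^{-x}E_0\big(z(g+sh_t)\big)P_{t+1}.
\]
Let $S_j=S_j(t,x)$ be the matrix obtained by stacking $H(0),H'(0),\ldots,H^{(j-1)}(0)$.
By the singular values of a matrix $M$ we mean the square roots of all eigenvalues of
$MM^*$, and $\us_i(M)$ denotes the $i$th smallest.

\begin{lemma}\label{lem:line}
For all fixed $t<m$, $x$, $j$, and $1\le\nu\le pj$,
\begin{equation}\label{eq:line}
 \us_{2\nu}(S_{2j})\lesssim_P\us_\nu(S_j)+\eps .
\end{equation}
\end{lemma}
\begin{proof}
Write $g=g_0+s_0h_t$ with $s_0=\operatorname{Re}(h_t^*g)/\|h_t\|^2$.
Given $\mathcal F_t$, $h_t$, and $g_0$, the scalar $s_0$ is a centered Gaussian.
Its variance is bounded above and below in probability. Under this conditioning, the function
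$s\mapsto\eps^{-x}E_0(z(g_0+sh_t))P_{t+1}$ is fixed, and $S_j$ stacks its derivatives at $s_0$.
Its $i$th derivative is $O(\eps^{i-\max x})$. On any bounded interval, its Taylor polynomial
of degree $2j+\max x$ therefore reproduces both stacks to within $O(\eps)$.
Apply Lemma~\ref{lem:stack} from the appendix to this polynomial.
\end{proof}

Consider the countably many estimates \eqref{eq:speed}, \eqref{eq:line}, and \eqref{eq:grad}.
In the last we take every $D$ and two kinds of maps $\Phi$:
\begin{itemize}
\item the exterior powers $\bigwedge^i(U(z(\cdot))P_t)$, for $i\le p$ and $t\le m$;
\item the errors $z_k(\cdot)-z_k'$, with $t=m$, where $z'$ denotes the nodes of the output.
\end{itemize}
Along some sequence $\eps\to0$, the algorithm succeeds with probability at least some
$\gamma>0$. Allow the $l$th estimate a failure probability $2^{-l-1}\gamma$.
We can then choose one successful outcome for each $\eps$ so that every estimate eventually
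holds with a fixed constant. \emph{All lower bound arguments below take place along this
sequence of outcomes}, where $\lesssim_P$ becomes $\lesssim$.

After passing to a diagonal subsequence, the limit
\[
 \ord X=\lim\frac{\ln X}{\ln\eps}\in[-\infty,\infty]
\]
exists for each $r_k(t)$ and for each of the countably many singular values used below.
Put $d_k(t)=\lceil\ord r_k(t)\rceil\ge1$, which is nondecreasing in $t$.
Since the outcomes are successful, \eqref{eq:grad} with $D\ge\kappa$ gives
$r_k(m)\lesssim\eps^\kappa$. Thus
\begin{equation}\label{eq:goal}
 d_k(m)\ge\kappa\qquad\text{for every }k.
\end{equation}

\subsection{Counting known directions}\label{sec:count}
Let $A_j$ stack $E_0,\ldots,E_{j-1}$, evaluated at $z(g)$, and define
\[
 \nu_t(j;x)=\#\{\text{singular values of }\eps^{-x}A_jP_t\text{ with positive order}\}.
\]
Informally, this counts the combinations of derivatives of order less than $j$ that are
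known to better than $\eps^x$. An inner product raises the count by at most one.
It can be halved by considering half as many derivatives and demanding more accuracy.

\begin{lemma}[Counting lemma]\label{lem:count}
The count $\nu_t(j;x)$ is nonincreasing in $x$ and has the following properties.
\begin{enumerate}
\item[(a)] $\nu_0(j;x)=0$ if $pj\le n$ in the sum model, or if $j\le n$ in the separate model.
\item[(b)] $\nu_{t+1}(j;x)\le\nu_t(j;x)+1$.
\item[(c)] If all $d_k(t)$ are finite, then
$\nu_{t+1}\big(j;\,x+4j\,d(t)\big)\le\frac12\nu_{t+1}(2j;x)$.
\end{enumerate}
\end{lemma}
\begin{proof}
Scaling rows up does not decrease singular values, which gives the monotonicity.
Part (a) is the solvability of Hermite interpolation. Part (b) is eigenvalue interlacing
under a rank-one change.

For (c), put $x'=x+4j\,d(t)$ and consider the stacks $S_j(t,x')$ and $S_{2j}(t,x')$.
Write $z_k(s)=z_k(g+sh_t)$; all its derivatives are bounded.
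By the chain rule, $S_j$ is a bounded matrix times $\eps^{-x'}A_jP_{t+1}$.
So $S_j$ has at least $\nu=\nu_{t+1}(j;x')$ singular values of positive order.
By \eqref{eq:line}, $S_{2j}$ has at least $2\nu$.

Conversely, $d/dz=\dot z_k(s)^{-1}d/ds$ along the $k$th curve. For $1\le i<2j$, the $i$th
derivative in $z$ is thus a combination of derivatives in $s$ of order at most $i$.
Its coefficients at $s=0$ are $O(|\dot z_k(0)|^{-(2i-1)})$, which by \eqref{eq:speed} is
$O(r_k(t)^{-(4j-3)})=O(\eps^{-4jd_k(t)})$.
Hence $\eps^{-x}A_{2j}P_{t+1}$ is a bounded matrix times $S_{2j}$, and
$\nu_{t+1}(2j;x)\ge2\nu$.
\end{proof}

The lemma requires each node to move along the random line, but it does not require the
nodes to move independently. This matters because general inner products can make them
strongly correlated.

\section{A lower bound for sums of exponentials}\label{sec:sum}
Throughout this section we use the sum model. We first check that coupling is generic.
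We then show that it prevents any node from being located much more accurately than the
bulk of the derivatives. Together with the counting lemma, this yields
Theorem~\ref{thm:sum}(ii).

\subsection{Coupled frequencies}
\begin{lemma}\label{lem:generic}
If $n\ge2p$, almost every $\omega$ in each of $\C^p$, $\R^p$, and $(i\R)^p$ is coupled.
\end{lemma}
\begin{proof}
Let $\mathcal X_S$ be spanned by all columns of $E_0^*$ and the columns of $E_1^*$ indexed
by $S$. Suppose that $|S|=\lfloor p/2\rfloor$ and that both $\beta$ and $G\beta$ are supported
in $S$. Then $U^*\beta\in\mathcal X_S$. Also $U^*\beta\perp\mathcal X_{S^c}$, since
$E_0U^*=0$ and $E_1U^*=G$.

Now let distinct nodes tend to $1$. By taking divided differences, $\mathcal X_S$ tends to the
space representing the derivatives at $1$ of order less than $p+|S|$. This limit is contained
in the limit of $\mathcal X_{S^c}$. For nodes close enough to $1$ we conclude that
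$U^*\beta=0$, and so $\beta=0$. Hence the Gram determinant of the block $G_{S^c,S}$ is not
identically zero on any of the three spaces. After multiplication by a power of
$\det(E_0E_0^*)$ it is real analytic in $\omega$, so its zero set is null.
\end{proof}

In the rest of this section a scalar $x$ stands for the vector $(x,\ldots,x)$.

\begin{lemma}\label{lem:couple}
If $\widehat\omega$ is coupled and $\nu_t(3;x)\le p/4$, then $d_k(t)\le2x+2$ for every $k$.
\end{lemma}
\begin{proof}
Let $\nu=\lfloor p/4\rfloor$ and $\tau=\us_{\nu+1}(A_3P_t)$, so that $\ord\tau\le x$.
Decompose a vector as $h=E_0^*a+h^\perp$ with $E_0h^\perp=0$, and put $b=E_2h^\perp$.
Since $Uh=E_1h^\perp$, the triple $(a,Uh,b)$ arises from $A_3h$ by a uniformly invertible
change of coordinates. There is therefore a subspace $\mathcal L\subset\C^{3p}$ of
codimension $\nu$ whose unit vectors are triples of vectors $h\in\Range P_t$ with
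$\|h\|\lesssim1/\tau$. Define
\[
 \mathcal Z=\{Tc:(0,c,0)\in\mathcal L\},\qquad
 \mathcal M=\{(a,b):(a,0,b)\in\mathcal L\}.
\]
Each has real codimension at most $2\nu$.

Suppose that $Uh=0$, so that $E_0h^\perp=E_1h^\perp=0$. Writing $U=E_1-K(z)E_0$ and
differentiating gives $(\partial_vU)h^\perp=\diag(v)b$. Together with \eqref{eq:dU}, this
shows that for $\beta\in\C^p$,
\begin{equation}\label{eq:form}
 \beta^*(\partial_vU)h
 =\sum_k\overline{\beta_k}\,v_kb_k-\sum_k\overline{(G\beta)_k}\;\overline{v_k}\,a_k .
\end{equation}
Let $\beta$ be a unit vector. At the true nodes, coupling implies that the supports of $\beta$
and $G\beta$ together contain more than $p/2\ge2\nu$ indices. The real-linear map sending $v$
to the functional \eqref{eq:form} of $(a,b)$ thus has real rank greater than $4\nu$.
On $\mathcal Z$ its rank is greater than $2\nu$, whereas the annihilator of $\mathcal M$ has
real dimension at most $2\nu$. So \eqref{eq:form} does not vanish identically on
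$\mathcal Z\times\mathcal M$. By compactness of the unit sphere and the Grassmannians, its
maximum modulus over unit $v\in\mathcal Z$ and unit $(a,b)\in\mathcal M$ is bounded below.
The bound is uniform in $\beta$, in the two subspaces, and in nodes near the true ones.
Rescaling and using \eqref{eq:dz}, we find for each unit $\beta$ two vectors
$h,\dot g\in\Range P_t$ such that
\begin{equation}\label{eq:large}
 \|h\|\le1,\quad Uh=0,\quad\|\dot g\|\le\eps,\qquad
 |\beta^*(\partial_{v}U)h|\gtrsim\eps\tau^2\quad\text{for }v=dz(\dot g).
\end{equation}

Let $\sigma_1\ge\cdots\ge\sigma_p$ be the singular values of $UP_t$, with left and right
singular vectors $\beta_i$ and $q_i$. We show by induction that $\sigma_i\gtrsim\eps\tau^2$.
Apply \eqref{eq:large} to $\beta_i$ and consider
\[
 [\beta_1,\ldots,\beta_i]^*\,UP_t\,[q_1,\ldots,q_{i-1},h]
 =\diag(\sigma_1,\ldots,\sigma_{i-1},0).
\]
Hold the outer factors fixed and move $g$ along $\dot g$. The determinant has derivative
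$\sigma_1\cdots\sigma_{i-1}\,\beta_i^*(\partial_vU)h$. This determinant is a coefficient of
$\bigwedge^i(UP_t)$ between vectors of norm at most one, so \eqref{eq:grad} gives
\[
 \sigma_1\cdots\sigma_{i-1}\,\eps\tau^2\lesssim\sigma_1\cdots\sigma_i+\eps^D
 \qquad\text{for every }D.
\]
By induction the left side has finite order. For large $D$ the last term can be absorbed,
and $\sigma_i\gtrsim\eps\tau^2$ follows. Finally, \eqref{eq:dz} gives
$r_k(t)\gtrsim\eps\sigma_p\gtrsim\eps^2\tau^2$ for every $k$.
\end{proof}

\subsection{Growth of the accuracy}
\begin{proof}[Proof of Theorem~\ref{thm:sum}(ii)]
Suppose that $m<\frac p{27}\ln(\kappa/2)$ and that the algorithm does not fail.
Put $L=\lfloor p/8\rfloor+1$ and $I=\lfloor m/L\rfloor\le8m/p$.
Then $2L-2\le p/4$ and $3p\,2^I\le3p\kappa\le n$.
Define $c_0=0$ and $c_{i+1}=26c_i+8$. We claim that for $0\le i\le I$,
\begin{equation}\label{eq:inv}
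 \nu_{iL}(j;jc_i)\le L-1\qquad\text{for }j=3,6,12,\ldots,3\cdot2^{I-i}.
\end{equation}
For $i=0$ this is Lemma~\ref{lem:count}(a). Suppose it holds for $i$.
For $t\le m$ with $iL\le t<(i+1)L$, Lemma~\ref{lem:count}(b) gives $\nu_t(3;3c_i)\le2L-2$.
By Lemma~\ref{lem:couple},
\begin{equation}\label{eq:dk}
 d_k(t)\le6c_i+2\qquad\text{for every }k.
\end{equation}
If $i<I$, then for each $j$ in the list for $i+1$ we also have
$\nu_{(i+1)L}(2j;2jc_i)\le2L-1$. Apply Lemma~\ref{lem:count}(c) at $t=(i+1)L-1$.
Since $2c_i+4(6c_i+2)=c_{i+1}$ and counts are integers, we obtain \eqref{eq:inv} for $i+1$.

Now $c_I=\frac8{25}(26^I-1)$. By \eqref{eq:goal} and \eqref{eq:dk},
\[
 \kappa\le6c_I+2\le2\cdot26^{8m/p}\le2e^{27m/p},
\]
which contradicts the assumption on $m$.
\end{proof}

\section{A better subspace for separate signals}\label{sec:sep}
In the separate model, one node can be located far more accurately than another.
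Section~\ref{sec:layer} uses this to make a single inner product serve all the signals.
Section~\ref{sec:match} shows that the resulting saving is optimal up to a constant.

\subsection{Layered inner products}\label{sec:layer}
A Newton step tolerates small errors in its input, so we can add to its measurements a tiny
multiple of the measurements for a second signal. One round later, the first signal is known
well enough to be subtracted. Repeating this, the $i$th signal doubles its number of correct
digits every $i$ rounds, and the combined rate of progress is a harmonic sum.

\begin{lemma}\label{lem:layer}
Suppose that the nodes of signals $1,\ldots,s$, with $s\le p$, are known to within
$O(\eps^{e_i})$, where $e_i>0$ and $e_i\ge12p\,e_{i+1}$ for $i<s$.
Let $R\ge0$ be an integer. Then $4(R+p)$ further inner products determine node $i$ to within
$O(\eps^{e_i2^{R/i}})$, for all $i\le s$.
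\end{lemma}
\begin{proof}
Let $y_i(z)$ be the polynomial of signal $i$, and put
$\delta_{i,\ell}=\eps^{e_i2^{\ell/i-1}}$. Round $\ell=0,1,\ldots$ uses centers
$\zeta_{i,\ell}$. For $j=0,1,2,3$, define
\begin{equation}\label{eq:nest}
 B_{s+1,\ell}^j=0,\qquad
 B_{i,\ell}^j=y_i^{(j)}(\zeta_{i,\ell})+\delta_{i,\ell}^{7/2-j}B_{i+1,\ell}^j .
\end{equation}
The round measures the four linear functionals $B_{1,\ell}^j$ of the data.
We prove two statements by induction over the rounds:
\begin{enumerate}
\item[(1)] before round $\ell$, we can choose centers with
$|\zeta_{i,\ell}-z_i|\lesssim\delta_{i,\ell}$;
\item[(2)] after round $\ell+i-1$, we know $B_{i,\ell}^j$ to within $O(\delta_{i,\ell}^4)$.
\end{enumerate}
All the $B_{i,\ell}^j$ are bounded. So (2) also provides $y_i^{(j)}(\zeta_{i,\ell})$ to within
$O(\delta_{i,\ell}^{7/2-j})$.

At the end of a round we establish the new cases of (2) in order of increasing $i$.
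The case $i=1$ is exact. To pass from $i$ to $i+1$ after round $\ell+i$, note that (2) is then
available for both $B_{i,\ell}^j$ and $B_{i,\ell+1}^j$. Write $\delta=\delta_{i,\ell}$ and
$\delta_+=\delta_{i,\ell+1}$, so that $\delta^2\le\delta_+\le\delta$.
Taylor expansion about $\zeta_{i,\ell+1}$ yields $y_i^{(j)}(\zeta_{i,\ell})$ with error at most
a constant times
\[
 \delta^{4-j}+\sum_{l=j}^3\delta^{\,l-j}\delta_+^{7/2-l}
 \lesssim\delta^{7/2-j}(\delta_+/\delta)^{1/2}.
\]
Solving \eqref{eq:nest} for $B_{i+1,\ell}^j$ therefore gives an error at most a constant times
\[
 (\delta_+/\delta)^{1/2}=\delta^{(2^{1/i}-1)/2}\le\delta^{1/(3p)}\le\delta_{i+1,\ell}^4 .
\]
The last step uses $e_i\ge12p\,e_{i+1}$.

For (1), the initial estimate serves in all rounds $\ell<i$. The center for round $\ell+i$
comes from one Newton step, started at $\zeta_{i,\ell}$, on the $i$th equation of $U(z)y=0$.
This equation has the form $y_i'(z)-K(z)y_i(z)=0$, where $K$ is a known smooth function.
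Its real Jacobian is uniformly invertible by \eqref{eq:dU}. After round $\ell+i-1$ we know its
value at $\zeta_{i,\ell}$ to within $O(\delta^{5/2})$ and its Jacobian to within
$O(\delta^{3/2})$. The step therefore has error $O(\delta^2)=O(\delta_{i,\ell+i})$.

After $R+p$ rounds the centers $\zeta_{i,R+p}$ are available, and $(R+p)/i-1\ge R/i$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:sep}(i)]
The starting guess has error $O(\eps)$, so we may begin with $e_k=(12p)^{-k}$. Put
\[
 R=\big\lceil\log_2\!\big(2\kappa(12p)^p\big)/H_p\big\rceil .
\]
For $u=1,\ldots,p$, apply Lemma~\ref{lem:layer} to the signals $u,\ldots,p$.
This multiplies $e_k$ by $2^{R/(k-u+1)}$ for $k\ge u$. The multiplier decreases with $k$,
so the hypothesis of the lemma persists for the remaining signals.
At the end, $e_k\ge(12p)^{-p}2^{RH_k}$.

Next take $\lceil R(H_p-H_k)\rceil$ ordinary Newton steps on signal $k$, at three inner
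products each. This raises every exponent to at least $2\kappa$.
Since $\sum_k(H_p-H_k)=p-H_p$, there are at most $p(R+1)$ such steps.
Finally, measure the $2p$ columns of $[E_0^*,E_1^*]$ at the computed nodes and solve the
problem projected onto their span. By Lemma~\ref{lem:proj}, the error is $O(\eps^{2\kappa})$.
The number of inner products is at most
\[
 4p(R+p)+3p(R+1)+2p\le\frac{7}{\ln2}\,\frac p{H_p}\ln\kappa+Cp^2,
\]
because $\log_2(12p)/H_p$ is bounded. It remains to note that $7/\ln2<11$.
\end{proof}

\subsection{A matching lower bound}\label{sec:match}
Without coupling, Lemma~\ref{lem:couple} is replaced by a weaker fact:
\begin{equation}\label{eq:most}
 \#\{k:d_k(t)>x_k+1\}\le\nu_t(2;x).
\end{equation}
To see this, suppose $d_k(t)>x_k+1$. By \eqref{eq:dz}, the norm of the $k$th row of
$\eps^{-x}UP_t$ has positive order. This row combines the two rows of $\eps^{-x}A_2P_t$
belonging to signal $k$, with one coefficient equal to one. The coefficient vectors for
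different $k$ have disjoint supports, so \eqref{eq:most} follows from the minimax principle.

We use \eqref{eq:most} on time windows of every dyadic length. Let $L$ and $J$ be powers of
two. Call a vector $c$ of positive integers a \emph{$(t,L,J)$-bound} if
\[
 d(t-1)\le c\qquad\text{and}\qquad\nu_t(j;jc)<L\quad\text{for }j=2,4,\ldots,J,
\]
where $d(-1)=0$. For such a vector and $J\ge2$, Lemma~\ref{lem:count} and \eqref{eq:most}
give three rules.
\begin{enumerate}
\item[(R1)] All but at most $2L-2$ signals satisfy $d_k(t+L-1)\le2c_k+1\le3c_k$.
This holds because $\nu_{t+L-1}(2;2c)\le2L-2$.
\item[(R2)] If $d(t+L-1)$ is finite, then $2c+4d(t+L-1)$ is a $(t+L,L,J/2)$-bound.
This follows by halving $\nu_{t+L}(2j;2jc)\le2L-1$.
\item[(R3)] If $L\ge2$, then $6c$ is a $(t,L/2,J/2)$-bound. For $t\ge1$, halve
$\nu_t(2j;2jc)<L$ and use $d(t-1)\le c$. For $t=0$, use Lemma~\ref{lem:count}(a);
we always have $J\le n$.
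\end{enumerate}

\begin{lemma}\label{lem:window}
If $c$ is a $(t,L,J)$-bound with $J\ge2L^2$, then
\[
 \sum_k\ln\max\Big\{1,\frac{d_k(t+L-1)}{3c_k}\Big\}\le9L\log_2L .
\]
\end{lemma}
\begin{proof}
For $L=1$ this is (R1). For $L\ge2$ we apply induction to the two halves of the window.
By (R3), $6c$ is a $(t,L/2,J/2)$-bound. Hence the numbers
$\alpha_k=\max\{1,d_k(t+L/2-1)/(18c_k)\}$ satisfy
$\sum_k\ln\alpha_k\le\frac92L\log_2(L/2)$.

By (R2), $c'=12c+4d(t+L/2-1)$ is a $(t+L/2,L/2,J/4)$-bound, and $c_k'\le84\alpha_kc_k$.
The numbers $\alpha_k'=\max\{1,d_k(t+L-1)/(3c_k')\}$ obey the same bound as the $\alpha_k$.
Moreover,
\[
 \frac{d_k(t+L-1)}{3c_k}\le84\,\alpha_k\alpha_k' .
\]
By (R1), fewer than $2L$ signals contribute to the sum in the lemma.
That sum is therefore at most $9L\log_2(L/2)+2L\ln84\le9L\log_2L$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:sep}(ii)]
Suppose that $m$ is below the stated bound and that the algorithm does not fail.
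Choose a power of two with $p\le L<2p$, and put $I=\lceil(m+1)/L\rceil$.
Before selecting outcomes, pad the algorithm with unused inner products up to a total of
$IL\le m+2p$. The output still depends on the first $m$ only, so \eqref{eq:goal} holds.

Since $2^I\le2^{m/p+1}\le2\kappa$, the number $J=2^{I+1}L^2$ is at most $n$.
Hence $c^0=(1,\ldots,1)$ is a $(0,L,J)$-bound. By Lemma~\ref{lem:window} and (R2), the vectors
$c^{i+1}=2c^i+4d((i+1)L-1)$ are finite for $i<I$, and $c^i$ is an $(iL,L,2^{-i}J)$-bound.
The same lemma gives
\[
 \sum_k\ln\frac{c^{i+1}_k}{c^i_k}\le p\ln14+9L\log_2L\le13L(1+\ln p).
\]
By \eqref{eq:goal}, $c_k^I\ge d_k(m)\ge\kappa$ for every $k$. Summing over $i$ yields
$p\ln\kappa\le13(m+2p)(1+\ln p)$, a contradiction.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:sep}(iii)]
Suppose that such an algorithm does not fail. For some $k$, the probability that it succeeds
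while using at most $m/p$ inner products on signal $k$ does not tend to zero.
Treat the other signals as part of the random seed, and abort if this budget is exceeded.
We obtain an algorithm for one exponential with $\lfloor m/p\rfloor$ inner products that does
not fail. Theorem~\ref{thm:sum}(ii) with $p=1$ then gives $m/p\ge\frac1{27}\ln(\kappa/2)$.
\end{proof}

\section{Discussion}
For a coupled sum of exponentials in the small-noise limit, no choice of subspaces reduces the
leading term in the number of inner products by a factor greater than $57$ relative to
Vandermonde columns. For separate signals the possible reduction grows like $\ln p$.
The two lower bounds differ only because of Lemma~\ref{lem:couple}, which ties the accuracy of
each frequency to that of the others.

These results have limits. They are local and asymptotic, and how small $\eps$ must be depends
on $p$, $n$, $\kappa$, and $\widehat\theta$. They count dimensions and not arithmetic
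operations. A layered inner product reads up to $p$ signals and must be computed to high
precision, so we do not propose Section~\ref{sec:layer} as a faster solver.
The constants have not been optimized, and the stated bounds separate the two models only
for very large $p$.

Several questions remain. What is the sharp constant in either theorem?
Can the coupling hypothesis be dropped from Theorem~\ref{thm:sum}(ii)?
And when the interaction between exponentials is as weak as a power of the noise level,
how does the dimension pass from one regime to the other?

\appendix
\section{Singular values of stacked derivatives}
Here we prove the deterministic fact behind Lemma~\ref{lem:line}. Its exact counterpart is
familiar from Wronskians: a linear relation among derivatives can be differentiated to give
further relations. We need a version for approximate relations that is uniform in the size of
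the coefficients.

\begin{lemma}\label{lem:stack}
Fix positive integers $p,N,j,D$, an integer $1\le\nu\le pj$, and numbers $R,\gamma>0$.
There is a constant $C$ with the following property. Let $H(s)$ be any $p\times N$ complex
matrix polynomial of degree at most $D$, and let $S_j(s)$ stack $H(s),\ldots,H^{(j-1)}(s)$.
Then
\[
 \us_{2\nu}(S_{2j}(s))\le C\,\us_\nu(S_j(s))
\]
for all $s\in[-R,R]$ outside a set of measure at most $\gamma$.
\end{lemma}
\begin{proof}
Otherwise there is a sequence of polynomials $H$ whose $l$th member violates the inequality
with $C=l$ on a set of measure greater than $\gamma$. We pass to subsequences freely and use
the supremum norm on $[-R,R]$.

Let $\rho$ be the smaller of $pj-\nu$ and the rank of $S_j$ over $\C(s)$. We may assume that
$\rho$ is constant. Let $\Delta>0$ and $\Delta_+\ge0$ be the largest norms of the minors of
$S_j$ of sizes $\rho$ and $\rho+1$. We set $\Delta=1$ if $\rho=0$, and $\Delta_+=0$ if there
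are no minors of size $\rho+1$. We may assume that $\Delta$ is attained on a fixed set of rows
$\mathcal I$ and a fixed set of columns $\mathcal K$.

Choose $\nu$ rows $i\notin\mathcal I$. For each, form the row vector $\xi_i(s)\in\C^{pj}$
supported on $\mathcal I\cup\{i\}$ whose entries are the signed $\rho\times\rho$ minors from
these rows and the columns $\mathcal K$, divided by $\Delta$. By Laplace expansion, each entry
of $\xi_iS_j$ is zero or, up to sign, a minor of size $\rho+1$ divided by $\Delta$. Hence
\begin{equation}\label{eq:rel}
 \|\xi_iS_j\|=O(\Delta_+/\Delta).
\end{equation}
The $\xi_i$ are bounded polynomials of bounded degree, so we may assume that they converge.
Their limits are independent over $\C(s)$, because entry $i$ of $\xi_i$ has norm one and that
entry vanishes in the other rows.

Multiply these rows by one fixed polynomial matrix, obtained by Gaussian elimination on the
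limits and clearing denominators. In this way we arrange that the last nonzero entries of the
limit rows lie in distinct positions. The bound \eqref{eq:rel} is preserved.

Differentiating $j$ times gives $(\xi_iS_j)^{(j)}=\widehat\xi_iS_{2j}$, where the polynomial
rows $\widehat\xi_i$ are given by the Leibniz rule and also converge. Differentiation is
bounded on polynomials of bounded degree, so $\|\widehat\xi_iS_{2j}\|=O(\Delta_+/\Delta)$.
In the limit, the last nonzero entry of $\widehat\xi_i$ is that of $\xi_i$ moved $pj$ places to
the right. Thus the limits of the $2\nu$ rows $(\xi_i,0)$ and $\widehat\xi_i$ have their last
nonzero entries in distinct positions. They are independent at all but finitely many $s$.
At each such $s$, the minimax principle shows that eventually
\[
 \us_{2\nu}(S_{2j}(s))\le C(s)\,\Delta_+/\Delta .
\]

If $\Delta_+=0$ along a subsequence, the left side is eventually zero along it.
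Otherwise $\rho=pj-\nu$, and a largest minor of size $\rho+1$, divided by $\Delta_+$,
converges along a subsequence to a nonzero polynomial. Away from its zeros we eventually have
\[
 \us_\nu(S_j(s))=\frac{\|\bigwedge^{\rho+1}S_j(s)\|}{\|\bigwedge^{\rho}S_j(s)\|}
 \ge c(s)\,\Delta_+/\Delta,\qquad c(s)>0 .
\]
In either case, only finitely many $s$ lie in infinitely many of the exceptional sets.
But the set of such $s$ has measure at least $\gamma$, a contradiction.
\end{proof}

\begin{thebibliography}{10}
\bibitem{BWW73} R.~Brent, S.~Winograd, and P.~Wolfe,
\emph{Optimal iterative processes for root-finding},
Numer. Math., 20 (1973), pp.~327--341.
\bibitem{Cov72} T.~M. Cover, \emph{Broadcast channels},
IEEE Trans. Inform. Theory, 18 (1972), pp.~2--14.
\bibitem{GP73} G.~H. Golub and V.~Pereyra,
\emph{The differentiation of pseudo-inverses and nonlinear least squares problems whose
variables separate}, SIAM J. Numer. Anal., 10 (1973), pp.~413--432.
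\bibitem{Hok17} J.~M. Hokanson,
\emph{Projected nonlinear least squares for exponential fitting},
SIAM J. Sci. Comput., 39 (2017), pp.~A3107--A3128.
\bibitem{HM20} J.~M. Hokanson and C.~C. Magruder,
\emph{$\mathcal H_2$-optimal model reduction using projected nonlinear least squares},
arXiv:1811.11962.
\bibitem{KLV18} D.~Kressner, D.~Lu, and B.~Vandereycken,
\emph{Subspace acceleration for the Crawford number and related eigenvalue optimization
problems}, SIAM J. Matrix Anal. Appl., 39 (2018), pp.~961--982.
\bibitem{KT76} H.~T. Kung and J.~F. Traub,
\emph{Optimal order and efficiency for iterations with two evaluations},
SIAM J. Numer. Anal., 13 (1976), pp.~84--99.
\bibitem{PW13} E.~Price and D.~P. Woodruff,
\emph{Lower bounds for adaptive sparse recovery}, arXiv:1205.3518.
\bibitem{Tam76} A.~Tamir,
\emph{Line search techniques based on interpolating polynomials using function values only},
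Management Sci., 22 (1976), pp.~576--586.
\bibitem{TWW88} J.~F. Traub, G.~W. Wasilkowski, and H.~Wo\'zniakowski,
\emph{Information-Based Complexity}, Academic Press, 1988.
\end{thebibliography}

\end{document}
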